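# Forgetting Curves of Hidden Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal predictor of a hidden Markov process takes in information at the entropy rate $h_\mu$ and discards it at the ambiguity rate $h_a$. We ask which information it discards. For models with positive invertible matrices, $h_a$ forces a lower bound on what the predictor's state reveals about any statistic of the past. We prove that, for statistics named in advance, the bound is attained to leading order in two classes: almost every model with two hidden states, and almost every model, with any number of hidden states, whose mapping functions contract Hilbert's metric by a factor below $1/2$. In these models the information retained about $m$ consecutive symbols, $n$ steps later, is $\max\{0,\,m(h_\mu-h_a)-nh_a\}+o(m+n)$. They also obey a zero–one law. If $h_a=0$, the state determines the entire past. If $h_a>0$, it becomes asymptotically independent of every fixed event, even though its total information about the past grows linearly.

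## I. Introduction

To predict a process is to decide what to remember about it. For a hidden Markov process the decision is made by the *mixed state* $\eta_t$, the posterior distribution of the hidden state given all earlier symbols. This state evolves under a random iterated function system [1]. When the images of the mapping functions overlap, different pasts lead to the same state, and information is lost.

Jurgens and Crutchfield measured the loss with the *ambiguity rate* $h_a$ [2]. They read $h_\mu-h_a$ as the rate at which an optimal predictor accumulates information. These rates are totals, and they leave the contents of the memory open. The predictor might keep a fixed part of each observation forever and drop the rest at once. It might instead lose everything, only slowly.

*What does the present state reveal about a given feature of the past?*

We answer this for the two classes of models in the abstract. The state reveals the least that its ambiguity rate allows (Theorem 1). As a result $h_a$ is the slope of a forgetting curve,
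$$
I[X_{0:m};\eta_{m+n}]=\max\{0,\;m(h_\mu-h_a)-nh_a\}+o(m+n),\tag{1}
$$
and any positive ambiguity eventually erases every event (Theorem 2).

Earlier work on overlapping systems concerns the total. The difference $h_\mu-h_a$ is the projection entropy of Feng and Hu [3]. The dimension and absolute continuity of Blackwell's measure, the law of $\eta_t$, were studied by transversality in Refs. [4–6]. Dimension formulas are known for Diophantine random Möbius maps [7] and, recently, for all self-similar measures on the line [8, 9]. Such conclusions do not settle our question: Section VI gives an overlapping system with a continuous density and a permanent memory.

Nor does classical filter ergodicity [10] settle it. That theory gives weak convergence of the law of $\eta_t$, which holds even when $\eta_t$ records the whole past. The closest precedent we know for complete forgetting is the spectral gap for transversal skew products over expanding circle maps [11]. We know of none for Eq. (1).

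The proof borrows three ideas. The first is Wyner's: to show that a message is hidden, show that the randomness masking it could be decoded if the message were known [12]. The second is the translation argument of Falconer and Solomyak [13, 14], which is the source of the constant $1/2$; see Ref. [15] for nonlinear maps. The third, from restricted projection theory [16], is to replace transversality by a bound on tangencies between curves. We use Zahl's bound [17], and it removes the contraction hypothesis for two hidden states.

Section II reviews mixed states. Section III introduces leakage and states the main theorem, which Section IV proves using two estimates from the appendices. Section V derives the forgetting curve and the zero–one law. Section VI gives examples.

## II. Processes and Mixed States

Logarithms are natural, and $X_{s:t}=X_s\ldots X_{t-1}$. The alphabet $\mathcal A$ is finite, with at least two symbols.

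**Definition 1.** An $N$-state *model*, $N\ge2$, is a family of nonnegative $N\times N$ matrices $T^{(x)}$, $x\in\mathcal A$, with row-stochastic sum. It is *regular* if each $T^{(x)}$ is strictly positive and invertible.

"Almost every model" refers to Lebesgue measure on the polytope of models. Almost every model is regular, and we consider no others.

The stationary hidden chain $V_t$ and the symbols $X_t$ obey $\Pr(X_t=x,V_{t+1}=j\mid V_t=i)=T^{(x)}_{ij}$. The mixed state is $\eta_t=\Pr(V_t=\cdot\mid X_{-\infty:t})$. Given $\eta_t$, the past and future are independent. The mixed state is the causal state of the $\epsilon$-machine whenever the vectors $T^{(x_1)}\cdots T^{(x_n)}\mathbf 1$ span $\mathbb R^N$, as they do for almost every model.

### A. Mapping functions

Identify a state with its logarithm in $\mathcal Y=\mathbb R^N/\mathbb R\mathbf 1$. The norm $\max_iy_i-\min_iy_i$ gives Hilbert's metric. Then $\eta_{t+1}=f_{X_t}(\eta_t)$, where
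$$f_x(y)=\log\big(e^yT^{(x)}\big).$$
Each $f_x$ is injective, with nonvanishing Jacobian and bounded image. By Birkhoff's theorem [18], every $f_x$ is Lipschitz with constant
$$
\tau=\max_{x,i,j,k,l}\ \tanh\Big(\tfrac14\log\frac{T^{(x)}_{ik}T^{(x)}_{jl}}{T^{(x)}_{il}T^{(x)}_{jk}}\Big)<1 .
$$
Let $K_0$ be a compact set containing all the images. Let $K$ be a closed ball about $0$ containing the $1$-neighborhood of $K_0$. Nothing below depends on where the origin of $\mathcal Y$ is placed.

We read the past backward. Set $W_j=X_{-j}$, $W^t=W_1\ldots W_t$ and $\eta=\eta_0$. For a word $u$ of length $n$, write $u^t$ for its length-$t$ prefix, and put
$$
f_u=f_{u_1}\circ\cdots\circ f_{u_n},\qquad P(u)=\Pr(W^n=u),\qquad J(u)=|\det f_u'(0)|.
$$
Thus $\eta=f_{W^n}(\eta_{-n})=\pi(W)$, where $\pi(w)=\lim_n f_{w^n}(0)$.

The letters $c,C$ denote positive constants, and $\asymp$ denotes equality up to such factors. Positivity implies that changing the hidden state changes the probability of a future event by a bounded factor. Hence
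$$
\Pr(A\cap B)\asymp\Pr(A)\Pr(B)\tag{2}
$$
whenever $A$ depends on $W^t$ and $B$ on older symbols. In particular, the mutual information between past and future is finite, and $H[W^n]=nh_\mu+O(1)$. Also, every symbol has probability at least $c$ given the older ones.

Contraction gives the usual bounded distortion:
$$
|\det f_u'(y)|\asymp J(u)\ \ (y\in K),\qquad J(uv)\asymp J(u)J(v),\qquad c^{|u|}\le J(u)\le\tau^{|u|}.\tag{3}
$$

### B. Three rates

The ambiguity rate is $h_a=H[X_{-1},\eta_{-1}\mid\eta_0]$ [2]. By injectivity, it equals $H[W_1\mid\eta]$. The volume contraction rate is $\chi=-\mathbb E\log|\det f'_{W_1}(\eta_{-1})|$.

Let $q(x\mid\eta)=\Pr(W_1=x\mid\eta)$. Given $W^{j-1}$, the states $\eta_0$ and $\eta_{1-j}$ determine each other. Given $\eta_{1-j}$, the word $W^{j-1}$ is independent of $W_j$. Therefore
$$\Pr(W^t\mid\eta)=\prod_{j\le t}q(W_j\mid\eta_{1-j}),$$
and so
$$
I[W^n;\eta]=H[W^n]-nh_a=n(h_\mu-h_a)+O(1).\tag{4}
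$$
Each of $\log P(W^t)$, $\log J(W^t)$ and $\log\Pr(W^t\mid\eta)$ is, up to $O(1)$, an ergodic sum of an integrable function. The ergodic theorem and uniform integrability give
$$
\mathbb E\max_{t\le n}\Big(|\log P(W^t)+th_\mu|+|\log J(W^t)+t\chi|+|\log\Pr(W^t\mid\eta)+th_a|\Big)=o(n).\tag{5}
$$

We need the following case of the Furstenberg–Ledrappier inequality between entropy and exponents [19].

**Lemma 1.** $h_\mu-h_a\le\chi$.

*Proof.* Let $[y]$ be the dyadic cube of small side $r$ containing $y$. Fix a word $u$ and a cube $Q$. The cubes meeting $K_0\cap f_u^{-1}Q$ have disjoint images under $f_u$. Each image has volume at least $cJ(u)r^{N-1}$ and lies within $Cr$ of $Q$. So there are at most $C/J(u)$ such cubes, and
$$
H\big[[\eta_{-n}]\,\big|\,W^n\big]\le H\big[[\eta]\,\big|\,W^n\big]+n\chi+C .
$$
By Eq. (2) and stationarity, the left side is at least $H[[\eta]]-C$. Thus $I[W^n;[\eta]]\le n\chi+C$. Let $r\to0$ and use Eq. (4). ∎

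## III. Leakage

A *statistic* is a variable $Z=\phi(W^n)$, where $\phi$ is any function on $\mathcal A^n$. Its *leakage* is $I[Z;\eta]$.

The latest $t$ symbols carry the information density
$$
i_t=\log\frac{\Pr(W^t\mid Z)}{P(W^t)}=\log\frac{\Pr(Z\mid W^t)}{\Pr(Z)}
$$
about $Z$. The state leaves only $th_a$ nats of uncertainty about those symbols. The excess should therefore leak, for every $t$.

**Definition 2.** The *leakage floor* of $Z$ is
$$\mathcal L(Z)=\mathbb E\max_{0\le t\le n}\,(i_t-th_a).$$

**Proposition 1.** For every regular model, $I[Z;\eta]\ge\mathcal L(Z)-o(n)$, uniformly in $\phi$.

*Proof.* Set
$$b_t=i_t+\log\Pr(W^t\mid\eta)-\log\frac{\Pr(Z\mid\eta)}{\Pr(Z)}.$$
Summing over the values $w$ of $W^t$ and $z$ of $Z$ gives
$$
\mathbb E[e^{b_t}\mid\eta]=\sum_{w,z}\Pr(w,z\mid\eta)\frac{\Pr(z\mid w)\Pr(w\mid\eta)}{\Pr(z\mid\eta)}\le\sum_{w,z}\Pr(z\mid w)\Pr(w\mid\eta)=1 .
$$
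By Jensen's inequality, $\mathbb E\max_tb_t\le\log(n+1)$. Now apply Eq. (5). ∎

The converse requires the statistics to be named before the model is chosen. Otherwise $Z$ could be a rounded copy of the state itself.

**Definition 3.** A *catalog* is a sequence of finite sets $\Phi_n$ of functions on $\mathcal A^n$, with $\log|\Phi_n|=o(n)$. A regular model is *discreet* for the catalog if
$$\max_{\phi\in\Phi_n}\big|I[Z;\eta]-\mathcal L(Z)\big|=o(n).$$

**Definition 4.** Consider a real-analytic family of regular two-state models, indexed by $s$ in an open interval. It is *nondegenerate* if $\pi^s(w)-\pi^s(w')$ is not identically zero for any pair of infinite words with $w_1\ne w'_1$.

**Theorem 1 (Leakage law).** Fix an alphabet and a catalog. The following are discreet:

1. almost every $N$-state model with $\tau<1/2$, for each $N\ge2$;
2. almost every two-state model;
3. almost every member of any nondegenerate analytic family of regular two-state models.

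## IV. Attaining the Floor

### A. Listing the pasts

We bound leakage from above by decoding $W^n$ from $(\eta,Z)$. The candidates are the words $u$ with $\phi(u)=Z$ and $\eta\in f_u(K_0)$. They need weights that discount words crowded under a common prefix.

For $u\in\mathcal A^n$ and $z=\phi(u)$, define
$$
\omega(u)=\frac{\Pr(u\mid z)}{\displaystyle\max_{0\le t\le n}\ \Pr(u^t\mid z)\,J(u)/J(u^t)} .
$$
Then $c^n\le\omega(u)\le1$. If $u$ begins with $v$, then $\omega(u)J(u)\le J(v)\Pr(u\mid z)/\Pr(v\mid z)$. Summing gives the *packing inequality*
$$
\sum_{u\text{ begins with }v,\ \phi(u)=z}\omega(u)J(u)\le J(v)\qquad\text{for all }v,z.\tag{6}
$$
The rest of the proof uses only this inequality to control the list. That is why $\phi$ can be arbitrary.

**Lemma 2.** Let $\tilde\omega\asymp\omega$, and divide $\mathcal A^n$ into $O(n^3)$ classes. Let $M$ be the total $\tilde\omega$-weight of the candidates in the class of $W^n$. Then, uniformly in $\phi$,
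$$
I[Z;\eta]\le\mathbb E\max_{0\le t\le n}\big[i_t-th_a-(n-t)(\chi-h_\mu+h_a)\big]+\mathbb E\log M+o(n).\tag{7}
$$
In particular, $I[Z;\eta]\le\mathcal L(Z)+\mathbb E\log M+o(n)$.

*Proof.* Naming the class costs $O(\log n)$ nats. Given the class, $\eta$ and $Z$, the normalized weights $\tilde\omega/M$ form a distribution on a list containing $W^n$. Gibbs' inequality gives
$$
H[W^n\mid\eta,Z]\le\mathbb E\log M-\mathbb E\log\omega(W^n)+O(\log n).
$$
Subtract this from $H[W^n\mid Z]$ and insert the definition of $\omega$:
$$
I[W^n;\eta\mid Z]\ge-\mathbb E\max_t\log\frac{\Pr(W^t\mid Z)J(W^n)}{J(W^t)}-\mathbb E\log M-O(\log n).
$$
By Eq. (5), replacing the logarithm inside the maximum by $i_t-th_\mu-(n-t)\chi$ costs $o(n)$. Since $Z$ is a function of $W^n$,
$$I[Z;\eta]=I[W^n;\eta]-I[W^n;\eta\mid Z].$$
Equation (4) now yields Eq. (7). The last assertion follows from Lemma 1. ∎

### B. Varying the model

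It remains to show that the list is usually light. For $\theta=(\theta_x)\in\mathcal Y^{\mathcal A}$, represent each $\theta_x$ by a vector with zero sum, and set $B^{(x)}=T^{(x)}\operatorname{diag}(e^{\theta_x})$. Let $\lambda$ and $r$ be the Perron eigenvalue and right eigenvector of $\sum_xB^{(x)}$. The *tilted model* is
$$
T_\theta^{(x)}=\lambda^{-1}\operatorname{diag}(r)^{-1}B^{(x)}\operatorname{diag}(r).
$$
Tilting is an analytic group action on regular models, and it preserves $\tau$. After moving the origin of $\mathcal Y$ to $\log r$, the mapping functions are
$$
f_x^\theta=f_x+\theta_x.\tag{8}
$$

We consider two kinds of family:

- **(A)** all tilts of a regular model with $\tau<1/2$;
- **(B)** a nondegenerate analytic family of regular two-state models.

Fix a compact cube $\Theta$ of parameters, and choose $K_0$, $K$ and all constants uniformly on it. Cut each side of $\Theta$ into $n$ equal parts, producing polynomially many subcubes $Q$.

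For words of length $O(n)$, both $\log P(u)$ and $\log J(u)$ are $O(n)$-Lipschitz in the parameter. Indeed, $P(u)$ is a sum of products of $O(n)$ positive smooth factors. And $\log J(u)$ is a sum of $O(n)$ smooth functions, evaluated at points that are uniformly Lipschitz in the parameter.

Hence $P$, $J$ and $\omega$ vary by bounded factors on each $Q$. We *freeze* them at its center, and use the frozen $\omega$ as $\tilde\omega$ in Lemma 2.

**Lemma 3.** In either family, the classes can be chosen on each $Q$ so that, for some fixed $k\ge1$ and uniformly in $\phi$,
$$\int_\Theta\mathbb E_\theta\big[M^{1/k}\big]\,d\theta\le e^{o(n)}.$$

Appendix A proves this for (A), and Appendix B for (B).

*Proof of Theorem 1.* Sum Lemma 3 over $\phi\in\Phi_n$. By Markov's inequality and Borel–Cantelli, almost every $\theta\in\Theta$ satisfies $\max_\phi\mathbb E_\theta M^{1/k}\le e^{o(n)}$. Jensen's inequality gives $\mathbb E_\theta\log M\le o(n)$. Proposition 1 and Lemma 2 then show that the model is discreet. Exhausting the parameters by cubes proves part 3. It also proves that almost every tilt of a regular model with $\tau<1/2$ is discreet.

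The set of non-discreet models is Borel. By Fubini's theorem, there is a $\theta$ such that $T_\theta$ is discreet for almost every $T$ with $\tau<1/2$. The map $T\mapsto T_\theta$ is a diffeomorphism of that set of regular models. This proves part 1.

For two states, identify $\mathcal Y$ with $\mathbb R$. Tilt along $\theta_x=s\,c_x$, with distinct constants $c_x$ and $s\in\mathbb R$. The images of the $f_x$ are bounded, so Eq. (8) gives
$$\pi^s(w)-\pi^s(w')=s(c_{w_1}-c_{w'_1})+O(1).$$
The family is therefore nondegenerate. Part 3 and the same Fubini argument prove part 2. ∎

Taking $\phi$ constant in Eq. (7) and using Lemma 1 shows that almost every model in these classes satisfies
$$
h_a=\max\{0,h_\mu-\chi\}.\tag{9}
$$
This is the familiar type of threshold from dimension theory. We record it to locate the two cases below.

## V. Forgetting

For $S\subset\{1,\ldots,n\}$, let $W_S$ list the symbols in positions $S$. The *standard catalog* consists of the statistics $W_S$ for which $S$ is an interval or one of the periodic sets
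$$
S_{m,L}=\{j\le n:\ j\equiv1,\ldots,m\pmod L\},\qquad m<L\le n .
$$
It has $O(n^2)$ members at length $n$, so Theorem 1 applies to it.

### A. Forgetting curve and zero–one law

**Theorem 2.** Suppose a regular model is discreet for the standard catalog. Then Eq. (1) holds as $m+n\to\infty$. Moreover:

1. If $h_a=0$, then $\eta_t$ determines $X_{-\infty:t}$ almost surely.
2. If $h_a>0$, then $I[X_{0:m};\eta_{m+n}]\to0$ as $n\to\infty$, for every $m$. The tail field $\bigcap_n\sigma(\eta_t,X_t:t\ge n)$ is trivial. From any initial law that is absolutely continuous with respect to Blackwell's measure, the law of $\eta_n$ converges to that measure in total variation.

*Proof.* For $Z=W_S$, Eq. (2) gives
$$
i_t=-\log\Pr\big(W_{S\cap[1,t]}\big)+O(1).\tag{10}
$$
Take $S=\{n+1,\ldots,n+m\}$. For $t\le n$, the quantity $i_t-th_a$ is at most $O(1)$, and it is zero at $t=0$. For $t=n+j$, Eq. (5) and stationarity let us replace it by $jh_\mu-(n+j)h_a$. Since $h_\mu\ge h_a$, this is largest at $j=m$. Equation (1) follows.

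Part 1 holds because $H[W^t\mid\eta]=th_a$.

For part 2, the error term in Eq. (1) is too large, so we test many blocks at once. Fix $m$. The sequence $I[X_{0:m};\eta_{m+n}]$ is nonincreasing in $n$ by data processing. Call its limit $\iota$.

Take $S=S_{m,L}$ at length $RL$, so that $Z$ consists of $R$ blocks $B_1,\ldots,B_R$ of length $m$. By Eq. (10),
$$i_t\le Cm(t/L+1)+C.$$
If $L>Cm/h_a$, then $\mathcal L(Z)$ is bounded as $R\to\infty$. Discretion gives $I[Z;\eta]=o(R)$.

Let $\psi(g)=I[V_0;V_g]$, which tends to zero as $g\to\infty$. Consecutive blocks are separated by $L-m$ steps, so
$$H[Z]\ge\sum_jH[B_j]-R\,\psi(L-m).$$
Also $H[Z\mid\eta]\le\sum_jH[B_j\mid\eta]$. Therefore
$$
o(R)=I[Z;\eta]\ge\sum_jI[B_j;\eta]-R\,\psi(L-m)\ge R\,\big(\iota-\psi(L-m)\big).
$$
Let $R\to\infty$ and then $L\to\infty$. This gives $\iota=0$.

Now let $A$ depend on finitely many symbols. For large $n$,
$$\Pr(A\mid\eta_t,X_t:t\ge n)=\Pr(A\mid\eta_n).$$
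By Pinsker's inequality this tends to $\Pr(A)$ in $L^1$. The tail field is thus independent of all cylinder events, and so is trivial.

Finally, if the initial law has density $g$, then the law at time $n$ has density $\mathbb E[g(\eta_0)\mid\eta_n]$. This tends to $1$ in $L^1$ by reverse martingale convergence. ∎

### B. Interpreting the curve

When a block has just been observed, the state holds about $m(h_\mu-h_a)$ nats about it. To leading order, each further symbol removes $h_a$ of those nats until none are left. The block's lifetime is
$$
m\,\frac{h_\mu-h_a}{h_a}.
$$
By Eq. (4), new symbols lose information at total rate $h_a$. The curve says that they also push out older information at this same rate.

In case 2, Eqs. (4) and (9) give $I[X_{0:n};\eta_n]=n\chi+O(1)$ for almost every model in our classes. The predictor does accumulate information, as Ref. [2] describes. Yet it keeps nothing about any fixed event.

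Both cases occur on open sets of models with $\tau<1/2$, for every $N$. If the images of the mapping functions have disjoint closures, then $h_a=0$. For the other case, fix a positive invertible stochastic matrix $A$ with Birkhoff coefficient below $1/2$, and take every $T^{(x)}$ near $A/|\mathcal A|$. Then $h_\mu$ is near $\log|\mathcal A|$, while $\chi$ is bounded independently of the alphabet. For a large alphabet, Lemma 1 gives $h_a>0$.

## VI. Examples

### A. Example: The three-symbol machine

The overlapping example of Ref. [2] has
$$
T^{\triangle}=A\operatorname{diag}(\alpha,\beta),\qquad T^{\square}=\beta A,\qquad T^{\circ}=A\operatorname{diag}(\beta,\alpha),
$$
where $\alpha+2\beta=1$ and, on the slice studied there, $A=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}$. In log-odds the maps are $F+s$, $F$ and $F-s$, with
$$
F(y)=\log\frac{3e^y+1}{e^y+3},\qquad s=\log\frac\alpha\beta\in\mathbb R.
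$$
Since $F$ is bounded, the family is nondegenerate. Theorems 1 and 2 apply for almost every $\alpha$.

Suppose $\alpha\in[1/5,1/2]$. Conditioning on the hidden state gives $h_\mu\ge H(\alpha,\beta,\beta)\ge\frac32\log2$. Since $|s|\le\log 2$, the interval $e^y\in[1/3.6,\,3.6]$ is invariant. On it,
$$F'(y)=\frac{8}{10+3e^y+3e^{-y}}>0.36>2^{-3/2}.$$
Hence $\chi<h_\mu$, and $h_a>0$ by Lemma 1. For almost every such $\alpha$, the stationary state forgets every event.

Grassberger observed numerically, at $\alpha=1/2$, that distinct finite histories give distinct forecasts, and concluded that nothing can be discarded [20]. His observation holds exactly for all but countably many $\alpha$. Indeed, let $u\ne u'$ have equal length. After their common prefix is removed, $f_u^s(0)-f_{u'}^s(0)$ is an unbounded analytic function of $s$, so it has only countably many zeros.

For almost every $\alpha\in[1/5,1/2]$, then, both extremes hold together. A predictor started from its stationary prior at a known time retains its entire history. The stationary predictor eventually loses every part of it.

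### B. Example: Permanent memory

"Almost every" cannot be replaced by "every". Start with a regular model whose maps have disjoint images. Split one symbol into two by a fair coin, which creates two identical mapping functions. The coin flips are lost, so $h_a>0$. The unsplit past is nevertheless remembered forever.

A smooth stationary law does not prevent permanent memory either. Consider $\xi_{t+1}=(\xi_t+X_t)/2$, with independent uniform digits in $\{0,1,2,3\}$. The stationary law is that of $U+2U'$, with $U,U'$ independent and uniform on $[0,1]$. It has a continuous density, and the maps overlap. Yet $2^n\xi_n\equiv\xi_0\pmod1$ for all $n$.

### C. Example: The fat baker's transformation

In a linear setting, the proof of Theorem 2 also reaches individual parameters. Let $\xi=\sum_j\lambda^{j-1}W_j$, with independent fair signs $W_j$. Suppose $\lambda\in(1/2,1)$ is not a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$.

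Deleting the terms with $j\equiv1,\ldots,m\pmod L$ leaves a self-similar variable with ratio $\lambda^L$, with $2^{L-m}$ equally likely maps, and with no exact overlaps. By Refs. [8, 9], its dimension is
$$\min\Big\{1,\frac{(L-m)\log2}{L\log(1/\lambda)}\Big\},$$
which is $1$ for large $L$. By exact dimensionality [3], its entropy at scale $\lambda^n$ is then $n\log(1/\lambda)-o(n)$.

With $Z=W_{S_{m,L}}$, it follows that $I[W^n;\xi\mid Z]\ge n\log(1/\lambda)-o(n)$. The proof of Lemma 1 gives $I[W^n;\xi]\le n\log(1/\lambda)+O(1)$. Hence $I[Z;\xi]=o(n)$, and the argument for Theorem 2 gives a trivial tail field.

Equivalently, the fat baker's transformation [21], with its natural invariant measure, is an exact endomorphism for every such $\lambda$.

## VII. Conclusion

The ambiguity rate was introduced to correct a dimension formula. For almost every two-state model, and almost every model with $\tau<1/2$, it governs much more. Together with the law of the process, it determines to leading order what the state reveals about any statistic named in advance. It is the slope of the forgetting curve, and its positivity separates total recall from total forgetting.

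Three questions remain. We have not removed the condition $\tau<1/2$ for $N\ge3$. We have not shown that any specified overlapping hidden Markov model is discreet. And for blocks whose length grows in proportion to the delay, we have shown only that leakage beyond the lifetime is sublinear, not that it tends to zero.

## Appendix A: Lemma 3 for Tilted Models

Use a single class and $k=1$. Fix a subcube $Q$. Below, $P$, $J$ and $\omega$ are frozen.

**Transversality.** Let $u,w$ be nonempty words of length $O(n)$, with first letters $a\ne b$. We claim that
$$
\operatorname{vol}\{\theta\in Q:\ f_w^\theta(0)\in f_u^\theta(K)\}\le CJ(u).\tag{A1}
$$

Write $\theta_a=\sigma+s$ and $\theta_b=\sigma-s$, with $s\in\mathcal Y$. Hold $\sigma$ and all other coordinates fixed. By Eq. (8),
$$
f_u^\theta(y)-f_w^\theta(0)=2s+R(s,y),\qquad\|\partial_sR\|\le2\sum_{j\ge1}\tau^j=\frac{2\tau}{1-\tau}<2 .
$$
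By the contraction principle, for each $y$ there is exactly one zero $s(y)$. The implicit function theorem shows that $s(y)$ is smooth, with
$$|\det s'(y)|\le C\,|\det(f_u^\theta)'(y)|.$$
The right side is at most $CJ(u)$ when $y\in K$ and the corresponding $\theta$ lies in $Q$. By the area formula, these values $s(y)$ have volume at most $CJ(u)$. Integrating over the other coordinates proves Eq. (A1).

**Truncation.** By compactness and the inverse function theorem, $f_x^\theta$ maps a ball of radius $r\le1$ centered in $K_0$ onto a set containing the ball of radius $cr$ about the image of its center. Iterating, $f_u^\theta(K)$ contains the $c^n$-neighborhood of $f_u^\theta(K_0)$ for $u\in\mathcal A^n$.

On the other hand, $\eta$ lies within $C\tau^{\ell n}$ of $f^\theta_{W^{\ell n}}(0)$. For a sufficiently large fixed $\ell$, therefore,
$$
\mathbb E_\theta M\le C\sum_{w\in\mathcal A^{\ell n}}P(w)\sum_{u:\ \phi(u)=\phi(w^n)}\omega(u)\,\mathbf 1\big[f_w^\theta(0)\in f_u^\theta(K)\big].
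$$

**Summation.** Fix $w$. The term $u=w^n$ contributes at most $1$ to the inner sum. For any other $u$, let $v$ be its longest common prefix with $w$. Cancel the injective map $f_v^\theta$. Equations (A1) and (3) bound the integral of the indicator over $Q$ by $CJ(u)/J(v)$.

By the packing inequality (6), each of the $n$ possible prefixes $v$ then contributes at most $C$. Hence $\int_Q\mathbb E_\theta M\,d\theta\le Cn$. There are polynomially many subcubes, which proves the lemma in case (A). ∎

## Appendix B: Lemma 3 for Two-State Families

### 1. The tangency bound

For a smooth function $g$ on $[0,1]$, put
$$
j_k[g](t)=\sum_{i=0}^k|g^{(i)}(t)|,\qquad\|g\|_{C^k}=\sum_{i=0}^k\|g^{(i)}\|_\infty .
$$

**Theorem (Zahl [17, Theorem 1.11]).** Let $k\ge1$ and $\mathcal F\subset C^\infty[0,1]$. Suppose that the derivatives of each order are uniformly bounded on $\mathcal F$, and that for some $c>0$,
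$$\inf_tj_k[g-g'](t)\ge c\,\|g-g'\|_{C^k}\qquad\text{for all }g,g'\in\mathcal F.$$
Given $\varepsilon>0$, the following holds for all sufficiently small $\rho$. If $G\subset\mathcal F$ has at most $r/\rho$ members in every $C^k$-ball of radius $r\ge\rho$, then
$$
\int_0^1\!\!\int_{\mathbb R}\Big(\sum_{g\in G}\mathbf 1\big[|y-g(t)|\le\rho\big]\Big)^{1+1/k}dy\,dt\le\rho^{1-\varepsilon}|G|.\tag{B1}
$$

The threshold for $\rho$ can be taken to depend only on $k$, $\varepsilon$, $c$ and the derivative bounds. To see this, suppose there were counterexamples $(G_j,\rho_j)$ with common constants and $\rho_j\le2^{-j^2}$. Choose $\gamma>0$ with $\gamma\|g\|_{C^k}\le1/10$ throughout.

Replace each $g\in G_j$ by $2^{-j}(1+\gamma g)$, and replace $\rho_j$ by $\gamma2^{-j}\rho_j$. The union of the new sets satisfies the hypotheses on $\mathcal F$. Indeed, members with indices $j<j'$ differ everywhere by at least $2^{-j}/3$, while their $C^k$-distance is at most $3\cdot2^{-j}$. For large $j$ the new sets violate Eq. (B1) with exponent $\varepsilon/2$, a contradiction.

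### 2. Words as curves

The maps $f_x^s(y)$ extend holomorphically to $(s,y)\in U\times\Omega$, where $U$ and $\Omega$ are thin convex complex neighborhoods of $\Theta$ and $K$. Choose $\Omega$ first and then $U$. We can arrange that the maps are uniform contractions of $\Omega$ into itself, and that each $\operatorname{Re}\partial_yf_x^s$ stays away from zero.

Then $\pi^s(w)$ is holomorphic and uniformly bounded on $U$. Each of its $s$-derivatives is jointly continuous in $(s,w)$. By nondegeneracy and compactness, there is a $k\ge1$ such that
$$
\sum_{i=0}^k\big|\partial_s^i\big(\pi^s(w)-\pi^s(w')\big)\big|\ge c\qquad(s\in\Theta,\ w_1\ne w_1').\tag{B2}
$$

Fix a subinterval $Q$, of length $\asymp1/n$, and reparametrize it affinely by $t\in[0,1]$. Fix a letter $a$. For $u\in\mathcal A^n$, let $g_u(t)=\pi^{s(t)}(uaaa\ldots)$. By Cauchy's estimates, these functions have uniformly bounded derivatives of each order.

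Suppose $u\ne u'$ have longest common prefix $v$. Then $g_u-g_{u'}=\Delta\cdot d$. Here $d$ is a difference of the kind in Eq. (B2), and $\Delta$ is a divided difference of $f_v^s$.

The factor $\Delta$ is a product of at most $n$ divided differences of single maps. Up to sign, each has a bounded holomorphic logarithm on $U$. Thus every $s$-derivative of $\log|\Delta|$ is $O(n)$, and every $t$-derivative of positive order is $O(1)$. Also $|\Delta|\asymp J(v)$ by Eq. (3). Leibniz's rule, applied to $\Delta$ and $1/\Delta$, gives
$$j_k[g_u-g_{u'}]\asymp J(v)\,j_k[d].$$

In the variable $t$, Eq. (B2) gives $j_k[d]\ge cn^{-k}$, while $|d^{(k+1)}|\le Cn^{-k-1}$. So the derivative of $j_k[d]$ is at most $Cj_k[d]$ in absolute value, almost everywhere. By Gronwall's inequality, $\sup j_k[d]\le C\inf j_k[d]$. We conclude that
$$
\inf_tj_k[g_u-g_{u'}]\ge c\,\|g_u-g_{u'}\|_{C^k},\qquad\|g_u-g_{u'}\|_{C^k}\ge c\,n^{-k}J(v).\tag{B3}
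$$
The constants do not depend on $n$ or $Q$.

### 3. Counting candidates

Classify words by the dyadic sizes of the frozen quantities $J(u)$, $\omega(u)$ and $P(u)$. All three lie in $[c^n,1]$, so there are $O(n^3)$ classes. Let $G$ consist of the words in one class with one value of $\phi$. Say $J\in[\delta,2\delta)$ and $\omega\in[b,2b)$ on $G$.

For $u\in G$, the set $f_u^s(K_0)$ contains $g_u$ and has diameter $O(\delta)$. Set $\rho=C_1\delta$, with $C_1$ large. When $W^n=w\in G$, we have
$$
M\le2b\,\mathcal N_w(t),\qquad\mathcal N_w(t)=\#\{u\in G:\ |g_u(t)-g_w(t)|\le\rho/2\}.
$$

Suppose a $C^k$-ball of radius $r\ge\rho$ contains at least two of the curves. The longest prefix $v$ shared by all their words is the longest common prefix of some pair. So $J(v)\le Cn^kr$ by Eq. (B3). By the packing inequality (6), at most $Cn^kr/(b\delta)$ words of $G$ begin with $v$.

These words are consecutive in lexicographic order. Deal $G$ cyclically, in that order, into $p=\lceil C_2n^k/b\rceil$ subsets. For large $C_2$, each subset has at most $\lceil r/(2\rho)\rceil\le r/\rho$ curves in the ball. Equation (B1) therefore applies to each subset once $n$ is large.

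Let $\Psi(t,y)=\sum_{u\in G}\mathbf 1[|y-g_u(t)|\le\rho]$. By Hölder's inequality,
$$\iint\Psi^{1+1/k}\le p^{1/k}\rho^{1-\varepsilon}|G|.$$
Whenever $|y-g_w(t)|\le\rho/2$, we have $\Psi(t,y)\ge\mathcal N_w(t)$. Hence
$$
\rho\sum_{w\in G}\int_0^1\mathcal N_w^{1/k}\,dt\le\iint\Psi\cdot\Psi^{1/k}\le p^{1/k}\rho^{1-\varepsilon}|G|.
$$
Since $b\le1$, we have $bp\le Cn^k$. Since also $\rho\ge c^n$,
$$
\frac1{|G|}\sum_{w\in G}\int_0^1(2b\,\mathcal N_w)^{1/k}\,dt\le Cn\,c^{-\varepsilon n}.
$$
On $G$, the probabilities $P(w)$ agree up to a factor of $2$. Multiply by $P(G)$, sum over all $G$, and then sum over the intervals $Q$. This gives
$$\int_\Theta\mathbb E_s\big[M^{1/k}\big]\,ds\le Cn\,c^{-\varepsilon n}$$
for all large $n$, uniformly in $\phi$. As $\varepsilon$ is arbitrary, the lemma follows in case (B). ∎
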